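# A Newton-Raphson Method for Solving Multihomogeneous Bézout Systems and Proper Holomorphic Systems to Small Residual in Randomized Polynomial Time

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

For a system of $m$ equations in $n$ complex unknowns,

$$f(x)=0, \tag{1}$$

with Jacobian $J$, Ben-Israel [1] studied the iteration

$$x_{p+1}=x_p-J^+(x_p)f(x_p) \tag{2}$$

and its modified form

$$x_{p+1}=x_p-J^+(x_0)f(x_p). \tag{3}$$

The generalized inverse $J^+$ was meant to free the Newton-Raphson method from the assumption of nonsingularity. The convergence theorem of [1] still needs a bound for $J^+$ throughout a ball, and later theorems assume constant rank or a regular solution set [2, 3]. Without such assumptions (2) may stall away from the zeros [1, Example 3], or diverge near a zero [4].

Continuation methods solve random homogeneous systems in polynomial average time [5-7]. For a prescribed homogeneous system, the smoothed analysis of [6] gives a residual $\varepsilon$ at a cost polynomial in the dense size and in $1/\varepsilon$. The worst-case bound of [8] is exponential in $n$. For multihomogeneous and sparse systems, the bounds of [9, 10] depend on condition numbers along the path.

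Here (3) is combined with extrapolation of high order and with random choices. The resulting methods reach a residual $\varepsilon$ with an expected number of bit operations polynomial in $n$ and $\log(1/\varepsilon)$, **with no assumption on the Jacobian**, in two situations.

(i) The system is square, holomorphic and bounded on a ball, and its residual on the concentric sphere of half the radius is at least $1+\theta$ times its residual at the centre (Theorem 1). The residual is measured relative to the bound, and the time is also polynomial in $1/\theta$.

(ii) The system is multihomogeneous, with any multidegrees for which Bézout's theorem guarantees a zero, and with arbitrary coefficients (Theorem 2). The equations are normalized, and the time is also polynomial in the degrees. For square systems the method samples almost uniformly from the zeros of a nearby system.

The second result is the principal one. Aldi, Gharibian and Rudolph [11] based a class of total search problems, MHS, on the multihomogeneous Bézout theorem. They showed that the product-state problem of quantum satisfiability [12] is complete for it, and offered this as evidence of intractability. By Theorem 2 the whole class is solvable in randomized polynomial time.

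The difficulty in (ii) comes from multidegrees that are not proportional. A homotopy may then have exponentially many singular points for each solution (Example 3). We deform one equation at a time, and derive from Alexandrov's inequality an order of the equations in which each deformation has only $O(n)$ singular points per solution.

Several ingredients are known. Stepping by a Taylor polynomial of the inverse branch is the Euler method of Shub and Smale [13]. In one variable, Kim, Martens and Sutherland [14] bound the cost of a path by averaging its distances from critical values over the sheets. Random starting zeros are used in [5], products of linear forms in [15], and equation-by-equation deformation in [16]. The subharmonicity used in Theorem 1 is that of Hartogs' theorem on radii of convergence.

All guarantees for the given system concern the residual. Example 2 shows that the distance to an exact zero cannot be controlled in the same way.

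## NOTATIONS

Vectors carry the Euclidean norm and matrices the operator norm. $S(u,r)$ is the open ball of centre $u$ and radius $r$.

The function $f$ is available through a subroutine that returns any requested number of binary places of its value at a rational point. *Time* means bit operations, a call being charged the length of its input and output. Derivatives are obtained from difference quotients, whose errors are controlled by Cauchy's estimates.

To *compute* a number is to produce $b$ places of it in time polynomial in $b$ and the stated parameters. Numerical data are rational, and all time bounds are also polynomial in their length. Random real numbers are generated digit by digit. Comparisons are made with a margin, so that finite precision suffices. Throughout, $0<\varepsilon\le 1/2$.

Let $H(x,w)$ be holomorphic on an open subset of $\mathbb C^n\times\mathbb C$, with values in $\mathbb C^n$, and put $\Delta=\det H_x$. A point $p=(x_p,w_p)$ is *regular* if $H(p)=0$ and $\Delta(p)\neq0$. We call $H$ *normalized at* $p$ if it is defined, with $\|H\|\le1/16$, for $\|x-x_p\|<1$, $|w-w_p|<1$.

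Let $x=\psi(w)$ be the implicit function at a regular point $p$. Let $R(p)$ be the largest $R\le1$ such that $\psi$ extends holomorphically to $|w-w_p|<R$ with all points $(\psi(w),w)$ regular. These points form the *branch* through $p$. For $q$ on this branch, the identity theorem gives

$$|R(q)-R(p)|\le|w_q-w_p|. \tag{4}$$

If $R(p)<1$, the boundary circle contains a point $w^*$ across which the branch has no regular continuation, and then

$$R(q)\le|w_q-w^*|. \tag{5}$$

Finally write

$$\psi(w_p+z)=x_p+\sum_{j\ge1}a_jz^j,\qquad \log\frac{\Delta(\psi(w_p+z),w_p+z)}{\Delta(p)}=\sum_{j\ge1}b_jz^j, \tag{6}$$

and for a fixed integer $\Lambda\ge2$ put

$$\gamma(p)=\max_{1\le j\le8\Lambda}\max\Big\{1,\ \|a_j\|^{1/j},\ \Big|\frac{b_j}{2\Lambda}\Big|^{1/j}\Big\}. \tag{7}$$

## RESULTS

The first lemma shows that poor conditioning need not shorten a step. It only raises the order and the precision, and both depend on it logarithmically.

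**LEMMA 1.** *Let $H$ be normalized at a regular point $p$ with $|\Delta(p)|\ge e^{-\Lambda}$.*

(a) *We have*

$$\frac1{10R(p)}\le\gamma(p)\le\frac{16}{|\Delta(p)|^2}. \tag{8}$$

(b) *Let $\rho\le R(p)$. If, on the branch over $|w-w_p|<\rho$, the function $\psi$ stays in a ball of radius $1$ and $|\Delta|\le1$, then $\gamma(p)\le1/\rho$.*

(c) *Given $w_p$, and $x_p$ to within $e^{-5\Lambda}$, one can compute $x_p$, $\Delta(p)$, $\gamma(p)$, and $\psi(w)$ for $|w-w_p|\le1/(12\gamma(p))$, in time polynomial in $n$ and $\Lambda$.*

PROOF. In (b), Cauchy's estimate gives $\|a_j\|\le\rho^{-j}$. The logarithm in (6) has real part at most $\Lambda$, so Carathéodory's inequality gives $|b_j|\le2\Lambda\rho^{-j}$. This proves (b).

For $\|x-x_p\|\le\frac12$, $|w-w_p|\le\frac12$, Cauchy's estimates give $\|H_x\|,\|H_w\|\le\frac18$ and $\|H_{xx}\|,\|H_{xw}\|\le1$. In particular $|\Delta|\le1$ and $\|H_x^{-1}\|\le1/|\Delta|$ there. Suppose that

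$$\|y-x_p\|\le\tfrac14,\quad |w-w_p|\le\tfrac12,\quad \|H_x(y,w)^{-1}\|\le\frac1\delta,\quad \|H(y,w)\|\le\frac{\delta^2}4. \tag{9}$$

Consider the modified iteration

$$y_0=y,\qquad y_{i+1}=y_i-H_x(y,w)^{-1}H(y_i,w). \tag{10}$$

Its map is a contraction, with constant $\frac12$, of the closed ball of radius $\delta/2$ about $y$. So (10) converges to the only zero in that ball, and $H_x$ is invertible there. The limit depends holomorphically on $(y,w)$.

Take first $y=x_p$ and $\delta=|\Delta(p)|/2$. Then (9) holds for $|w-w_p|\le|\Delta(p)|^2/16$. The branch exists over this disc and satisfies the hypotheses of (b), which proves the right-hand inequality in (8).

Next let $P(z)$ and $Q(z)$ be the two series in (6), truncated after degree $8\Lambda$. For $|z|\le1/(5\gamma)$ we have $\|P-x_p\|\le\frac14$ and $|Q|\le\Lambda/2$. The functions

$$H(P(z),w_p+z),\qquad \Delta(P(z),w_p+z)-\Delta(p)e^{Q(z)}$$

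are bounded on this disc by $1/16$ and $2e^{\Lambda/2}$, and vanish at $0$ to order greater than $8\Lambda$. By Schwarz's lemma both are at most $e^{-5\Lambda}$ for $|z|\le1/(10\gamma)$. There

$$|\Delta(P(z),w_p+z)|\ge e^{-3\Lambda/2}-e^{-5\Lambda}\ge e^{-2\Lambda}.$$

Hence (9) holds with $y=P(z)$ and $\delta=e^{-2\Lambda}$. The limits of (10) extend the branch to this disc, and (a) follows.

For (c), the contraction (10) is stable under rounding. It computes $x_p$, and also $\psi$ and $\Delta$ on the circle $|z|=e^{-2\Lambda}/32$. Both $\psi-x_p$ and $\Delta$ are bounded by $1$ over the disc of twice that radius. The trapezoidal rule in Cauchy's formula therefore converges geometrically to their Taylor coefficients. Dividing by powers of the radius and forming the logarithmic series loses only polynomially many places. This gives $\gamma$ and $P$, and (10) started at $P(z)$ gives $\psi(w_p+z)$. Q.E.D.

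To *trace* a segment of the $w$-plane, apply (c) repeatedly, with steps of length between $1/(20\gamma)$ and $1/(12\gamma)$. The last step may be shorter. At each point reached, give up unless $|\Delta|\ge e^{-\Lambda}$ is certified; the test is arranged to succeed whenever $|\Delta|\ge2e^{-\Lambda}$.

If $\gamma\le c/R$ along the segment, the number of steps is at most

$$1+(20c+1)\int\frac{|dw|}{R}. \tag{11}$$

Indeed, a full step from $p$ covers a length $R(p)/(20c)$, and by (4) that length contributes at least $1/(20c+1)$ to the integral.

**THEOREM 1.** *Let $f:S(x_0,2r)\subset\mathbb C^n\to\mathbb C^n$ be holomorphic with $\|f\|\le M$. Let $0<\theta\le1$, and suppose that*

$$\|f(x)\|\ge(1+\theta)\|f(x_0)\|\qquad\text{for }\|x-x_0\|=r. \tag{12}$$

*A randomized algorithm, given $x_0,r,M,\theta,\varepsilon$, finds $x\in S(x_0,r)$ with $\|f(x)\|\le\varepsilon M$ in expected time polynomial in $n$, $1/\theta$ and $\log(1/\varepsilon)$.*

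PROOF. Rescale so that $x_0=0$ and $r=M=1$. Then $\|J\|\le1$ on $S(0,1)$ and $\|J\|\le2$ on $S(0,\frac32)$. We may assume $\mu=\|f(0)\|\ge\varepsilon/2$.

*The starting point.* The component of $\{x\in S(0,1):\|f(x)\|<(1+\theta)\mu\}$ containing $0$ is mapped properly into $S(0,(1+\theta)\mu)$. A proper holomorphic map between domains in $\mathbb C^n$ is onto [17, Section 15.1]. Comparing volumes, we find $x^*$ with $\|x^*\|\le1$ and $|\det J(x^*)|\ge\mu^n$.

The function $v=\log(2^{-n}|\det J|)$ is plurisubharmonic and nonpositive on $S(0,\frac32)$. Put $\rho=\theta\varepsilon/(8n)$. The three-circles theorem for $z\mapsto v(zx^*)$ gives a point $x'$ with $\|x'\|\le\rho/n$ and

$$-v(x')\le n\log(2/\mu)\,\frac{\log(3n/(2\rho))}{\log(3/2)}.$$

The polydisc of radius $\rho$ about $0$ lies in the polydisc of radius $(1+1/n)\rho$ about $x'$, and fills at least a fraction $e^{-2}$ of it. Thus the mean of $-v$ on the smaller polydisc is at most $-e^2v(x')$.

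Choose $x_1$ uniformly in the smaller polydisc, and put

$$H(x,w)=\tfrac1{32}\big(f(x)-e^{-\theta w/8}f(x_1)\big),\qquad \|x\|<2,\quad \operatorname{Re}w>-3. \tag{13}$$

By Markov's inequality, a bounded expected number of choices yields $|\Delta(x_1,0)|\ge e^{-L}$. Here $L$ is a fixed polynomial in $n$, $1/\theta$ and $\log(1/\varepsilon)$.

Since $\|f(x_1)\|\le(1+\theta/4)\mu$, the subtracted vector in (13) has norm less than $e^{5\theta/8}\mu\le(1+\theta)\mu\le1$. Hence $\|H\|\le1/16$, and $H$ has no zero with $\|x\|=1$. No branch starting in the unit ball can leave it.

Call a regular point *admissible* if $\|x\|<1$, $\operatorname{Re}w\ge-2$ and $|\Delta|\ge e^{-\Lambda}$. At such points Lemma 1 gives

$$\frac1{10R}\le\gamma\le\frac1R. \tag{14}$$

*The merit function.* Put

$$A=L+1,\qquad T=\frac8\theta\log\frac2\varepsilon,\qquad U=A(T+4)^2,\qquad \Lambda=\lceil200U\rceil .$$

At an admissible point let $s=\operatorname{Re}w$, $h=-\log|\Delta|\ge0$ and $u=\log\gamma\ge0$, and define

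$$\Phi=A(s+2)^2-3h+\varphi(u),\qquad \varphi(u)=u-\log(1+u). \tag{15}$$

By (8), $u\le2h+3$, so $\Phi\le A(s+2)^2-h+3$. At $(x_1,0)$ we have $\Phi\ge A+3$. Consequently every admissible point with $s\le T+2$, whose merit is at least the initial one, satisfies

$$s\ge-1,\qquad h\le U,\qquad 0\le\Phi\le U+3. \tag{16}$$

A *trial* at the current point $p$ chooses $z$ uniformly in $|z|<1/\gamma(p)$. It traces the segment from $w_p$ to $w_p+z$, giving up after $2000$ steps. If it arrives, the endpoint $q$ is admissible. The gain $\Phi(q)-\Phi(p)$ is then computed, and $q$ replaces $p$ if the gain is at least $2\eta$, but not if it is less than $\eta$. Here $\eta=c_0\Lambda^{-2}$, with $c_0$ a small absolute constant.

The search stops at a point with $s\ge T$, where $\|f(x)\|\le\varepsilon/2$. The output is this point, rounded toward the centre. The stopping test has margin $1$, so trials start only from points with $s\le T+1$, and (16) holds throughout.

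*The gain in a trial.* Let $R=R(p)$. By (14), the annulus $0.98R\le|z|\le0.99R$ has probability bounded below by a positive absolute constant.

Along the branch through $p$, the function $h$ is harmonic and nonnegative. Harnack's inequality gives $h\le199U$ for $|z|\le0.99R$. By (4) and (14), full steps there have length at least $R/2000$. So a trial with $z$ in the annulus arrives, on the branch through $p$.

Along that branch the coefficients $a_j,b_j$ are holomorphic functions of the base point. Therefore $u$ is subharmonic. Also $\varphi'\ge0$ and $\varphi''\ge(2\Lambda+4)^{-2}$ on the range $0\le u\le2\Lambda+3$. Taking means over any circle $|z|=\sigma$ in the annulus, we obtain

$$\operatorname{mean}\,[\Phi(q)-\Phi(p)]\ \ge\ \frac{A\sigma^2}2+\frac{\operatorname{mean}\,(u(q)-u(p))^2}{2(2\Lambda+4)^2}. \tag{17}$$

If $R=1$, the first term exceeds $0.4$. If $R<1$, take $w^*$ as in (5). On an arc of angular length $0.06$ we have $|w_q-w^*|\le R/20$. On this arc (5) and (14) give $\gamma(q)\ge2/R\ge2\gamma(p)$, so $u(q)-u(p)\ge\log2$. In both cases (17) is at least $4\eta$, if $c_0$ is small enough.

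The gain never exceeds $U+3$. It is therefore at least $2\eta$ with probability at least a constant times $\Lambda^{-3}$. By (16), only $O(\Lambda^3)$ replacements are possible. The search thus stops after an expected $O(\Lambda^6)$ trials, each taking polynomial time. Q.E.D.

REMARKS. (a) Condition (12) takes the place of conditions (8)-(11) of [1], and involves no derivatives. For $m<n$, the theorem applies on any given $m$-dimensional linear manifold through $x_0$ on which (12) holds. When $J(x_0)$ has rank $m$, a natural choice is the manifold in which (3) moves.

(b) The argument depends on holomorphy. For real Lipschitz maps, deterministic algorithms for Brouwer's existence theorem need exponentially many evaluations [18].

**DEFINITION.** Let $X=\mathbb P^{n_1}\times\dots\times\mathbb P^{n_\nu}$, with $n_j\ge1$, $n=\sum n_j$, and homogeneous coordinates $x^j\in\mathbb C^{n_j+1}$. Let the polynomial $f_i$ $(i=1,\dots,m)$ be homogeneous of degree $d_{ij}\ge0$ in $x^j$. Write $|f_i|_\infty$ for its maximum modulus on the product of the unit spheres. We call $f$ a *Bézout system* if

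$$|I|\le\sum\{n_j: d_{ij}>0\text{ for some }i\in I\}\qquad\text{for all }I\subset\{1,\dots,m\}. \tag{18}$$

For $m=n$, let $A$ be the $n\times n$ matrix obtained from $(d_{ij})$ by repeating the $j$th column $n_j$ times. By Hall's theorem, (18) says that the Bézout number

$$V=\frac{\operatorname{per}A}{n_1!\cdots n_\nu!} \tag{19}$$

is positive.

**THEOREM 2.** *There is a randomized algorithm which, for every Bézout system with all $|f_i|_\infty\le1$, finds nonzero vectors $x^1,\dots,x^\nu$ with*

$$|f_i(x)|\le\varepsilon\prod_j\|x^j\|^{d_{ij}}\qquad(i=1,\dots,m), \tag{20}$$

*in expected time polynomial in $n$, $D=\sum_{i,j}d_{ij}$ and $\log(1/\varepsilon)$.*

*If $m=n$ and $0<\beta<1$, a single run, of duration polynomial in these quantities and in $1/\beta$, does the following. It draws a system $\tilde f$ of the same multidegrees, with $|\tilde f_i-f_i|_\infty\le\varepsilon/2$, which almost surely has exactly $V$ zeros in $X$. It can be coupled with a uniformly distributed zero $\zeta$ of $\tilde f$ so that it computes $\zeta$ with probability at least $1-\beta$.*

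We use two facts about permanents.

The first is the theorem of Jerrum, Sinclair and Vigoda [19]. The permanent of a nonnegative integer matrix can be approximated within a factor $1\pm\beta$, with probability at least $1-\beta$, in time polynomial in the input length and $1/\beta$.

The second is Alexandrov's inequality [20]. Fix $n-2$ nonnegative rows, and let $\langle P,Q\rangle$ be the permanent with two further rows $P,Q$. Then $\langle P,Q\rangle^2\ge\langle P,P\rangle\langle Q,Q\rangle$ for nonnegative $P$ and real $Q$.

**LEMMA 2.** *Let $A$ be nonnegative with $\operatorname{per}A>0$. Let $\lambda(a,b)\operatorname{per}A$ be the permanent obtained on replacing row $a$ by a copy of row $b$. Then the relation $\lambda(a,b)>2$ has no cycles.*

PROOF. Since $\lambda(a,a)=1$, it suffices to prove transitivity. This follows from

$$\lambda(a,b)\lambda(b,c)\le2\lambda(a,c)\qquad(a\ne b). \tag{21}$$

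Fix the rows other than $a,b$, and let $P,B,Q$ be rows $a,b,c$. Then (21) reads

$$\langle B,B\rangle\langle P,Q\rangle\le2\langle P,B\rangle\langle B,Q\rangle .$$

This is a known consequence of Alexandrov's inequality, the simplest reverse Khovanskii-Teissier inequality (cf. [21]). To prove it, we may scale $B$ so that $\langle B,B\rangle=1$. The form is negative semidefinite on the orthogonal complement of $B$. Write $P=\xi B+P'$ and $Q=\xi'B+Q'$, with $P',Q'$ in that complement and $\xi,\xi'\ge0$. From $\langle P,P\rangle\ge0$ we get $-\langle P',P'\rangle\le\xi^2$, and likewise $-\langle Q',Q'\rangle\le\xi'^2$. Schwarz's inequality gives $\langle P,Q\rangle=\xi\xi'+\langle P',Q'\rangle\le2\xi\xi'$. Q.E.D.

PROOF OF THEOREM 2. By (18), each equation can be assigned to a group in which it has positive degree, with at most $n_j$ equations in group $j$. Appending linear equations in the groups that are not full, we may assume $m=n$, $V>0$ and $D\ge n$.

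It is enough to prove the second assertion. The first follows by running it with $\beta=\frac12$ until (20) is verified.

The letter $\mathcal E$ denotes a bound of the form $\exp(\text{a fixed polynomial in }D,\log(1/\varepsilon),1/\beta)$. It is independent of $f$, and may change from one occurrence to the next. Note that $V\le D^n\le\mathcal E$.

*Step 1. The order of the equations.* Estimate all $\lambda(a,b)$ within a factor $2$, with failure probability at most $\beta/5$. Require $a$ to precede $b$ whenever the estimate exceeds $4$. By Lemma 2 these requirements are consistent. After renumbering,

$$\lambda(k,i)\le8\qquad(i<k). \tag{22}$$

*Step 2. The auxiliary systems.* For an integer *node* $a\ge0$, put $\ell_a(x^j)=\sum_{l=0}^{n_j}a^lx^j_l$. In group $j$, any $n_j+1$ of these forms with distinct nodes are independent.

Let $g_i$ be a product of such forms, with $d_{ij}$ factors in group $j$. The $D$ factors of $g_1,\dots,g_n$ are given the distinct nodes $1,\dots,D$. Put

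$$\tilde f_i=f_i+\sum_{a=0}^nc_{ia}\mu_{ia},\qquad \mu_{ia}=\prod_j\ell_a(x^j)^{d_{ij}}. \tag{23}$$

The $c_{ia}$ are independent and uniform in a disc about $0$. Its radius $1/\mathcal E$ is small enough that $|\tilde f_i-f_i|_\infty\le\varepsilon/2$.

For each $x^j$, Cramer's rule shows that at most $n_j$ of the nodes $0,\dots,n$ satisfy $|\ell_a(x^j)|<\|x^j\|/\mathcal E$. There are $n+1$ nodes. Hence $X$ is covered by the sets

$$X_a=\{x:|\ell_a(x^j)|\ge\|x^j\|/\mathcal E\text{ for all }j\}\qquad(a=0,\dots,n). \tag{24}$$

In particular $\tilde f(x)$ is a submersion as a function of $c$, for every $x$. Sard's theorem then gives, almost surely:

(T) On every product of linear subspaces cut out by forms $\ell_a(x^j)$ with $0\le a\le D$, and for every $i$, the equations $\tilde f_1=\dots=\tilde f_i=0$ are transversal. They have no solution there if $i$ exceeds the dimension.

Choose one factor from each of $g_{k+1},\dots,g_n$, with at most $n_j$ factors in group $j$. Their common zero set is a *$k$-slice*,

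$$Y=\prod_j\mathbb P^{k_j},\qquad \sum_jk_j=k.$$

There are at most $\mathcal E$ slices. On $Y$ we use the affine chart in which $\ell_0(x^j)=1$ and $y^j=(\ell_{D+1}(x^j),\dots,\ell_{D+k_j}(x^j))$, so that $y\in\mathbb C^k$. All these changes of coordinates, and their inverses, have norm at most $\mathcal E$.

Let $Z_k$ be the zero set of $(\tilde f_1,\dots,\tilde f_k,g_{k+1},\dots,g_n)$. By (T), each point of $Z_k$ lies on exactly one $k$-slice, and lies in its chart. No factor of any $g_i$ vanishes there, except those defining the slice.

The set $Z_0$ consists of the $V$ slices of dimension $0$. To draw one uniformly, draw a permutation with weight $\prod_iA_{i\sigma(i)}$. Then choose for each $i$, uniformly, a factor of $g_i$ in the group of column $\sigma(i)$. The permutation is drawn row by row, using estimated permanents of minors. This can be done with total variation error at most $\beta/5$. We analyse an exactly uniform choice, independent of all other choices.

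*Step 3. The paths.* Stage $k$ $(k=1,\dots,n)$ starts at a point of $Z_{k-1}$. In the chart of the unique $k$-slice containing it, the stage follows a zero of

$$G(y,w)=(\tilde f_1,\dots,\tilde f_{k-1},\ \tilde f_k+e^{-w}g_k) \tag{25}$$

along the line $w=s+\mathrm i\vartheta_k$, $-\infty<s<\infty$. The angles $\vartheta_k$ are independent and uniform in $[0,2\pi]$.

By (T), the first $k-1$ equations define a smooth compact curve in each $k$-slice. Form the disjoint union of these curves. On it, the meromorphic function $t=-\tilde f_k/g_k$ has simple zeros exactly at $Z_k$, and simple poles exactly at $Z_{k-1}$. Let $\Gamma$ be the union of the components on which $t$ is not constant.

Counting zeros and poles shows inductively that $|Z_k|=V$, and that $t:\Gamma\to\mathbb P^1$ has degree $V$. A point of $\Gamma$ in the chart is a zero of (25) when $t=e^{-w}$. It is regular exactly when $t$ is unramified there.

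Let $\Sigma$ consist of the ramification points of $t$ and the points of $\Gamma$ outside the charts. It is finite by (T), and contains no zero or pole of $t$. For almost every $\vartheta_k$, the line therefore lifts to $V$ disjoint paths avoiding $\Sigma$. These define a bijection $Z_{k-1}\to Z_k$.

Hence, given $c$ and the angles, the path followed in each stage is uniform among its $V$ possibilities. The last path ends at a uniform point $\zeta\in Z_n$. It remains to show that the paths can be traced quickly.

*Step 4. The singular points.* Let $e_b$ be the local degree of $t$ at $b\in\Sigma$. For a component $C$ of $\Gamma$, let $\delta_j(C)\ge0$ be the degree on $C$ of the hyperplane bundle of group $j$. At most $\sum_j\delta_j(C)$ points of $C$ lie outside the chart. The adjunction formula in the slice containing $C$ is

$$2\,\mathrm{genus}(C)-2=\sum_j\Big(\sum_{i<k}d_{ij}-k_j-1\Big)\delta_j(C).$$

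The classes of the $k$-slices add up to the product of the classes of $g_{k+1},\dots,g_n$. Therefore

$$\sum_C\sum_jd_{ij}\delta_j(C)\le\lambda(k,i)V,$$

because the right side is the intersection number in which equation $k$ is replaced by equation $i$, and the omitted components contribute nonnegatively to it. The Riemann-Hurwitz formula now gives

$$\sum_{b\in\Sigma}(e_b-1)+\#\{b\text{ outside the charts}\}\le2V+V\sum_{i<k}\lambda(k,i).$$

Only equations preceding $k$ occur on the right. The later ones are still products of linear forms, and the slices have been kept disjoint. By (22),

$$\sum_{b\in\Sigma}e_b\le16nV. \tag{26}$$

Suppose a point of $\Gamma$ over $w$ has $R<1$. Along some radius, its branch tends to a point $b\in\Sigma$, lying over a value $w_b$ with $e^{-w_b}=t(b)$ and $|w-w_b|=R$. For given $w$ and $b$, this value $w_b$ is unique. At most $e_b$ points over $w$ arise in this way, since at most $e_b$ lifts of the segment from $w_b$ to $w$ start at $b$ and are unramified afterwards. Thus

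$$\sum_{\text{points over }w}\frac1R\ \le\ V+\sum_{b\in\Sigma}\ \sum_{w_b:\,|w-w_b|<1}\frac{e_b}{|w-w_b|}.$$

The integral of $1/|z|$ over the unit disc is $2\pi$. Average over the $V$ paths and over $\vartheta_k$, and use (26). For any fixed $T$, the path followed satisfies

$$\mathbb E\int_{-T}^T\frac{ds}R\le2T+16n. \tag{27}$$

*Step 5. An estimate for the precision.* Fix a $k$-slice and $\tau\in\mathbb C$, and let $F=(\tilde f_1,\dots,\tilde f_{k-1},\tilde f_k+\tau g_k)$ in its chart. Let $\ell$ be a factor of some $g_i$ that is not used to define the slice. We claim that

$$\mathbb E\sum_y\Big(1+\|y\|+\frac1{|\ell(y)|}+\frac1{|\det F'(y)|}\Big)\le\mathcal E\,(1+|\tau|)^2, \tag{28}$$

the sum being over the regular zeros of $F$ in the chart.

Put

$$N_j=(1+\|y^j\|^2)^{1/2},\qquad \omega=\prod_jN_j^{-k_j-1},\qquad W=\prod_{i\le k}\prod_jN_j^{d_{ij}}.$$

At a zero, $|\det F'|/(\omega W)$ is the modulus of the Jacobian determinant in orthonormal tangent coordinates at the unit vectors $(1,y^j)/N_j$. This follows from homogeneity and Euler's identity. Cauchy's estimates therefore give

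$$|\det F'|\le\mathcal E(1+|\tau|)\,\omega W.$$

Consider the zeros in one set $X_a$ of (24), and condition on all the random coefficients except $c_{1a},\dots,c_{ka}$. Solving for these coefficients turns $F(y)=0$ into $(c_{1a},\dots,c_{ka})=\chi(y)$, with $\chi$ holomorphic. At a zero,

$$|\det\chi'|=\frac{|\det F'|}{\prod_{i\le k}|\mu_{ia}|}\le\frac{\mathcal E|\det F'|}W .$$

The coefficients have density at most $\mathcal E$. By the change-of-variables formula, the expected sum of a nonnegative quantity $\phi$ over these zeros is at most $\mathcal E\int\phi\,|\det\chi'|^2dy$. The integral is over those $y\in X_a$ for which $\chi(y)$ lies in the polydisc of coefficients.

For the first three terms in (28), the integrand is at most

$$\mathcal E(1+|\tau|)^2\big(1+\|y\|+|\ell(y)|^{-1}\big)\omega^2 .$$

For the fourth it is at most $\mathcal E(1+|\tau|)\,\omega/W$.

We may assume $\sum_{i\le k}d_{ij}\ge k_j$ for each $j$, since otherwise $F'$ is everywhere singular. Then $\omega^2$, $\|y\|\omega^2$ and $\omega/W$ are all at most $\prod_jN_j^{-2k_j-1}$, whose integral over $\mathbb C^k$ is at most $\mathcal E$.

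Finally, $\omega^2dy$ is the Fubini-Study measure, and $\ell$ restricts to the slice as a form of norm at least $1/\mathcal E$. The reciprocal modulus of a coordinate has mean at most $\mathcal E$ on a complex unit sphere of these dimensions. So $\int\omega^2|\ell|^{-1}dy\le\mathcal E$. Summing over $a$ proves (28).

*Step 6. Tracing the paths.* Apply (28) with $\tau=0$ to all slices and factors. For $0$-slices the corresponding bounds hold by Cramer's rule. Markov's inequality shows that, outside an event of probability $\beta/5$, every summand is at most $\mathcal E$.

At a point of $Z_{k-1}$, consider the Jacobian determinant of $(\tilde f_1,\dots,\tilde f_{k-1},g_k)$ on the $k$-slice. Up to a change of coordinates, it is the determinant on the $(k-1)$-slice multiplied by the nonvanishing factors of $g_k$. Thus both ends of every path have norm at most $\mathcal E$, and determinant at least $1/\mathcal E$ in modulus.

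Near the two ends, write the last equation as $g_k+\tau\tilde f_k$ and as $\tilde f_k+\tau g_k$, respectively. After division by $\mathcal E$ these systems are normalized at $\tau=0$. By the proof of Lemma 1, their branches exist for $|\tau|\le1/\mathcal E$ and move by at most $\mathcal E|\tau|$. Hence, for a fixed polynomial $T\ge1$, iteration (10) leads from the start of each path to its point at $s=-T$, and from its point at $s=T$ to its end.

By (27), outside an event of probability $\beta/5$, all $n$ paths followed satisfy

$$\int_{-T}^T\frac{ds}R\le I,\qquad I=\frac{5n(2T+16n)}\beta. \tag{29}$$

If $R=R_0$ at some point with $|s|\le T$, then (4) gives $I\ge\int_0^1(R_0+s)^{-1}ds$. So $R\ge e^{-I}\ge1/\mathcal E$ along these paths.

Now integrate (28), with $\tau=e^{-w}$, over $|\operatorname{Re}w|\le T+1$, $0\le\operatorname{Im}w\le2\pi$. Outside a further event of probability $\beta/5$, all stages and slices satisfy

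$$\iint\sum_y\big(\|y\|+|\det G_y|^{-1}\big)\le\mathcal E .$$

Along a branch, $\|\psi\|$ and $|\det G_y|^{-1}$ are subharmonic, and $G$ has period $2\pi\mathrm i$ in $w$. Apply the mean value inequality on discs of radius $R/2$. It bounds both functions by $4\mathcal E/(\pi R^2)$ over the disc of radius $R/2$ about each point of the path with $|s|\le T$. This bound is at most a fixed number $B$ of the form $\mathcal E$.

Put $H(x,w)=G(Bx,w)/\mathcal E$, with the divisor so large that $\|H\|\le1/16$ for $\|x\|<2$, $|\operatorname{Re}w|<T+2$. Along the path, $H$ is normalized and $|\Delta|\ge2e^{-\Lambda}$, for a fixed polynomial $\Lambda$. Lemma 1(b) gives $\gamma\le2/R$. By (11) and (29), each stage is traced in at most $1+41I$ steps, each taking polynomial time.

The run is stopped if it exceeds the resulting time bound. The five exceptional probabilities, from Steps 1, 2 and 6, add up to $\beta$. Q.E.D.

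REMARKS. (a) Inequality (20) is a backward error bound. For unit vectors $x^j$, the point $x$ is an exact zero of the polynomials $f_i(z)-f_i(x)\prod_j\big((x^j)^*z^j\big)^{d_{ij}}$, which are within $\varepsilon$ of the $f_i$. Zeros are taken in $X$, and may lie at infinity of a given affine chart.

(b) If (18) fails, a generic system of those multidegrees has no zero. Thus Theorem 2 covers every pattern of multidegrees for which a zero always exists.

(c) One equation more makes the problem NP-hard, even if a zero is promised. On $\mathbb P^n$ take $x_i^2-x_0^2$ $(i=1,\dots,n)$ and $\sum a_ix_i$, with integers $a_i$. A point with a sufficiently small residual, specified by polynomially many places, reveals signs for which $\sum\pm a_i=0$.

**COROLLARY.** *Let there be $\nu$ quantum sites of dimensions $n_j+1$, and $m$ constraints. Constraint $i$ is an explicitly listed unit vector $\phi_i$ in the tensor product over a set $E_i$ of sites. Suppose each constraint can be assigned to one of its sites, with at most $n_j$ assigned to site $j$. Then a product state with*

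$$\sum_i\Big|\phi_i^*\bigotimes_{j\in E_i}x^j\Big|^2\le\varepsilon,\qquad \|x^j\|=1,$$

*can be found in expected time polynomial in the input length and $\log(1/\varepsilon)$. Every problem in the class MHS of [11] is solvable in expected polynomial time.*

PROOF. The expressions inside the modulus are multilinear forms of norm at most $1$, and the assignment gives (18). So Theorem 2 applies.

The class MHS consists of the problems reducible to finding a point of small residual for a multihomogeneous system of low degree with positive Bézout number. Such a system can be evaluated in polynomial time. It satisfies $|f_i|_\infty\le1$ after each equation is divided by a bound for the sum of the moduli of its coefficients. Theorem 2 applies again. Q.E.D.

## EXAMPLES

EXAMPLE 1. Consider

$$f(x)=(x_1+x_2-10,\ x_1x_2-16).$$

It is shown in [1] that (2), started on the line $x_1=x_2$, stays on that line, which contains no zero.

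The coordinates $x_1,x_2$ are the roots of $z^2-(10+f_1)z+(16+f_2)$. Hence $\|f(x)\|\to\infty$ as $\|x\|\to\infty$. Condition (12) therefore holds at every $x_0$ for large $r$, including the points of the singular line.

EXAMPLE 2. For $0\le\delta\le1$, let

$$f(x)=(x_1^2-\delta,\ x_2^2-x_1,\ \dots,\ x_n^2-x_{n-1}).$$

On $\|x\|=2\sqrt n$, a coordinate of largest modulus has $|x_i|\ge2$, and then $|f_i(x)|\ge2$. Theorem 1 thus applies with $x_0=0$, $\theta=1$ and $M=O(n)$.

For $\delta=0$ the only zero is the origin, with multiplicity $2^n$. For $\delta=2^{-2^n}$ every zero has $|x_n|=\frac12$. An algorithm reading polynomially many places of the values of $f$ cannot be guaranteed to distinguish these systems. So the residual in Theorem 1 cannot be replaced by the distance to a zero, even with tolerance $\frac15$.

EXAMPLE 3. On $(\mathbb P^1)^n$, $n\ge2$, let $f_1$ be linear in $x^1$. For $i\ge2$ let $f_i$ be quadratic in $x^{i-1}$ and linear in $x^i$, with generic coefficients. Then $V=1$, while $\lambda(1,n)=2^n$.

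If the first equation were deformed last, $x^n$ would be a rational function of degree $2^{n-1}$ of the parameter $t$. A single sheet would carry all its poles, and (26) would fail by an exponential factor.

In the natural order $\lambda(k,i)=0$ for all $i<k$, so (22) holds. Lemma 2 supplies an order satisfying (22) for every square Bézout system, whether or not it has a triangular structure.

## REFERENCES

1. A. BEN-ISRAEL. A Newton-Raphson method for the solution of systems of equations. *J. Math. Anal. Appl.* **15** (1966), 243-252.
2. J.-P. DEDIEU AND M.-H. KIM. Newton's method for analytic systems of equations with constant rank derivatives. *J. Complexity* **18** (2002), 187-209.
3. Z. ZENG. A Newton's iteration converges quadratically to nonisolated solutions too. arXiv:2101.09180.
4. A. GRIEWANK AND M. R. OSBORNE. Analysis of Newton's method at irregular singularities. *SIAM J. Numer. Anal.* **20** (1983), 747-773.
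5. C. BELTRÁN AND L. M. PARDO. Fast linear homotopy to find approximate zeros of polynomial systems. *Found. Comput. Math.* **11** (2011), 95-129.
6. P. BÜRGISSER AND F. CUCKER. On a problem posed by Steve Smale. *Ann. of Math.* **174** (2011), 1785-1836.
7. P. LAIREZ. Rigid continuation paths I. Quasilinear average complexity for solving polynomial systems. *J. Amer. Math. Soc.* **33** (2020), 487-526.
8. J. RENEGAR. On the worst-case arithmetic complexity of approximating zeros of systems of polynomials. *SIAM J. Comput.* **18** (1989), 350-370.
9. J.-P. DEDIEU AND M. SHUB. Multihomogeneous Newton methods. *Math. Comp.* **69** (2000), 1071-1098.
10. G. MALAJOVICH. Complexity of sparse polynomial solving: homotopy on toric varieties and the condition metric. *Found. Comput. Math.* **19** (2019), 1-53.
11. M. ALDI, S. GHARIBIAN AND D. RUDOLPH. An unholy trinity: TFNP, polynomial systems, and the quantum satisfiability problem. arXiv:2412.19623.
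12. C. R. LAUMANN, A. M. LÄUCHLI, R. MOESSNER, A. SCARDICCHIO AND S. L. SONDHI. Product, generic, and random generic quantum satisfiability. *Phys. Rev. A* **81** (2010), 062345.
13. M. SHUB AND S. SMALE. Computational complexity. On the geometry of polynomials and a theory of cost, I. *Ann. Sci. École Norm. Sup.* **18** (1985), 107-142.
14. M.-H. KIM, M. MARTENS AND S. SUTHERLAND. Geometry of polynomials and root-finding via path-lifting. *Nonlinearity* **31** (2018), 414-457.
15. A. MORGAN AND A. SOMMESE. A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Appl. Math. Comput.* **24** (1987), 101-113.
16. J. D. HAUENSTEIN, A. J. SOMMESE AND C. W. WAMPLER. Regeneration homotopies for solving systems of polynomials. *Math. Comp.* **80** (2011), 345-377.
17. W. RUDIN. "Function Theory in the Unit Ball of $\mathbb C^n$." Springer, New York, 1980.
18. M. D. HIRSCH, C. H. PAPADIMITRIOU AND S. A. VAVASIS. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* **5** (1989), 379-416.
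19. M. JERRUM, A. SINCLAIR AND E. VIGODA. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* **51** (2004), 671-697.
20. J. H. VAN LINT. Notes on Egoritsjev's proof of the van der Waerden conjecture. *Linear Algebra Appl.* **39** (1981), 1-8.
21. B. LEHMANN AND J. XIAO. Correspondences between convex geometry and complex geometry. *Épijournal Géom. Algébrique* **1** (2017).
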